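# A Short Proof of the First Order Expansion for the Inversion Principle

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 65C10; 41A60.
Keywords: Random Variate Generation; Asymptotic Expansions; Quantiles.

**Abstract**

The inversion principle produces a random variate by solving $F(x;\varepsilon)=t$, where $F$ is a continuous distribution function. Suppose that $F$ has a first order expansion in $\varepsilon$, uniform in $x$, whose leading term has a nonzero derivative at the unperturbed solution. A theorem of Struckmeier then gives the first order expansion of the solution.

We prove this theorem by computing one limit and reading off its sign, a device that is classical for sample quantiles. The proof needs no inverse function and no preliminary convergence of the solution. For a fixed number of points satisfying the same assumptions, the error estimates for the discrepancy and the bounded Lipschitz distance follow as well.

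**Zusammenfassung**

Bei der Umkehrmethode wird $F(x;\varepsilon)=t$ für eine stetige Verteilungsfunktion $F$ gelöst. Besitzt $F$ eine in $x$ gleichmäßige Entwicklung erster Ordnung, deren führender Term an der ungestörten Lösung eine von Null verschiedene Ableitung hat, so liefert ein Satz von Struckmeier die Entwicklung der Lösung.

Wir beweisen diesen Satz mit Hilfe des Vorzeichens eines einzigen Grenzwertes, einer von Stichprobenquantilen her bekannten Schlussweise. Bei fester Punktzahl folgen unter denselben Voraussetzungen auch die Abschätzungen für die Diskrepanz und den beschränkten Lipschitz-Abstand.

## 1 Introduction

Sampling by inversion (see Devroye [2]) costs one nonlinear equation per point. For densities with a small parameter $\varepsilon$, Struckmeier [7] replaces the solution of this equation by two terms of an asymptotic expansion. His main result, Theorem 6 of [7], states that the resulting error is $o(\varepsilon)$. Our aim is a simpler proof of that theorem.

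An example shows the whole argument. Let

$$f(x;\varepsilon)=\frac{1-\varepsilon\cos x}{2\pi},\qquad 0\le x\le 2\pi,\quad 0<\varepsilon<1. \tag{1}$$

For $0<t<1$ the inversion principle asks for the solution $x^\varepsilon$ of Kepler's equation

$$F(x;\varepsilon)=\frac{x-\varepsilon\sin x}{2\pi}=t. \tag{2}$$

Put $x^{(0)}=2\pi t$ and evaluate $F$ at the explicit point $x^{(0)}+\varepsilon u$, with $u$ fixed. As $\varepsilon\to0$,

$$\frac{F(x^{(0)}+\varepsilon u;\varepsilon)-t}{\varepsilon}\longrightarrow\frac{u-\sin x^{(0)}}{2\pi}. \tag{3}$$

For small $\varepsilon$ this point therefore lies to the left of $x^\varepsilon$ if $u<\sin x^{(0)}$, and to the right if $u>\sin x^{(0)}$. This says precisely that

$$x^\varepsilon=x^{(0)}+\varepsilon\sin x^{(0)}+o(\varepsilon). \tag{4}$$

The general theorem is known in statistics as the Hadamard differentiability of the quantile map; see van der Vaart [8, Lemma 21.3]. A version uniform in $t$ goes back to Vervaat [9].

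The proofs in [7] and [8] both expand $F$ at the *unknown* point $x^\varepsilon$, so they must first locate that point. In [7] one shows $x^\varepsilon\to x^{(0)}$ from the continuity of an inverse function, and then differentiates this inverse by means of a separate lemma. In [8] one shows $x^\varepsilon\to x^{(0)}$, improves this to $x^\varepsilon-x^{(0)}=O(\varepsilon)$, and only then identifies the coefficient. The recent account [1, Section 15.2] passes through the same stages. Expanding at explicit points, as in (3), removes the preparatory stages.

**Remark 1** The sign test itself is not ours. It is the classical way to treat sample quantiles, where it is combined with probabilistic estimates; see Serfling [6, Section 2.3.3] and, closest to our argument, Ghosh [3]. It also underlies the fact that convergence of monotone functions passes to their inverses [4, Lemma 1.1.1]. The contribution of this note is to show that this test alone proves the theorem of [7], and that the same limit gives the discrepancy estimate. We have not seen the deterministic theorem proved in this way, but the argument may be folklore.

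Section 2 fixes the notation. Section 3 contains the proof and the two error estimates. In Section 4 we carry out the sign test for a density from rarefied gas dynamics.

## 2 Basic Notations

For small $\varepsilon>0$ let $f(\cdot;\varepsilon)$ be a probability density on $\mathbb R$, and put

$$F(x;\varepsilon)=\int_{-\infty}^x f(y;\varepsilon)\,\mathrm dy. \tag{5}$$

Thus $F(\cdot;\varepsilon)$ is continuous and nondecreasing, and takes every value in $(0,1)$. A density on an interval is extended by zero. All limits refer to $\varepsilon\to0$.

<u>Uniform expansions</u>

**Definition 1** *We write $F(x;\varepsilon)\sim A_0(x)+\varepsilon A_1(x)$ uniformly, if*

$$F(x;\varepsilon)\longrightarrow A_0(x)\qquad\text{and}\qquad\frac{F(x;\varepsilon)-A_0(x)}{\varepsilon}\longrightarrow A_1(x) \tag{6}$$

*both hold uniformly in $x\in\mathbb R$.*

<u>Discrepancy</u>

**Definition 2** *For probability measures $\mu,\nu$ on $\mathbb R$ put*

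$$D(\mu,\nu)=\sup_{x\in\mathbb R}\big|\mu((-\infty,x])-\nu((-\infty,x])\big|. \tag{7}$$

*If $\mu$ is the uniform distribution on $[0,1]$, we write $D(\nu)$.*

<u>Bounded Lipschitz distance</u>

**Definition 3** *With the supremum taken over all $\Phi:\mathbb R\to[0,1]$ with Lipschitz constant at most $1$, put*

$$\rho(\mu,\nu)=\sup_\Phi\left|\int\Phi\,\mathrm d\mu-\int\Phi\,\mathrm d\nu\right|. \tag{8}$$

In both distances, $f$ stands for the measure with density $f(\cdot;\varepsilon)$.

## 3 First Order Expansions

We begin with Theorem 6 of [7].

**Theorem 1** *Let $F(x;\varepsilon)\sim A_0(x)+\varepsilon A_1(x)$ uniformly. Let $A_0(x^{(0)})=t$, and let $A_0$ have the derivative $a_0(x^{(0)})\neq0$ at $x^{(0)}$. Put*

$$x^{(1)}=-\frac{A_1(x^{(0)})}{a_0(x^{(0)})},\qquad \bar x^\varepsilon=x^{(0)}+\varepsilon x^{(1)}. \tag{9}$$

*Then any solutions $x^\varepsilon$ of $F(x^\varepsilon;\varepsilon)=t$ satisfy*

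$$x^\varepsilon=\bar x^\varepsilon+o(\varepsilon). \tag{10}$$

**Proof**
By (6), first $A_0$ and then $A_1$ is a uniform limit of continuous functions, hence continuous. Also $A_0$ is nondecreasing, so $a_0(x^{(0)})>0$. For every fixed $u\in\mathbb R$, (6) gives

$$\begin{aligned}
\frac{F(x^{(0)}+\varepsilon u;\varepsilon)-t}{\varepsilon}
&=\frac{A_0(x^{(0)}+\varepsilon u)-A_0(x^{(0)})}{\varepsilon}+A_1(x^{(0)}+\varepsilon u)+o(1)\\
&\longrightarrow a_0(x^{(0)})\,u+A_1(x^{(0)})=a_0(x^{(0)})\,(u-x^{(1)}).
\end{aligned} \tag{11}$$

Given $\delta>0$, take $u=x^{(1)}\pm\delta$. Then for all small $\varepsilon$

$$F(\bar x^\varepsilon-\delta\varepsilon;\varepsilon)<t<F(\bar x^\varepsilon+\delta\varepsilon;\varepsilon). \tag{12}$$

Since $F(\cdot;\varepsilon)$ is nondecreasing, $|x^\varepsilon-\bar x^\varepsilon|<\delta\varepsilon$. ■

**Remark 2** Theorem 1 has the full strength of the result in [7].

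1) The assumption on the derivative is implicit there: the formula divides by $a_0(x^{(0)})$, and the proof differentiates $A_0^{-1}$. It holds whenever $A_0$ has a density $a_0$ that is continuous and positive at $x^{(0)}$. An arbitrary version of the density would not do, because changing its value at $x^{(0)}$ leaves $x^\varepsilon$ unchanged but alters (9) unless $A_1(x^{(0)})=0$.

2) We need neither $f>0$, nor uniqueness of $x^\varepsilon$, nor differentiability of $A_0$ at any other point.

3) Our assumptions force $0<t<1$, so the equation has a solution. The values $t=0,1$, also admitted in [7], need no argument. If $f>0$ a.e. on $\mathbb R$, there is no solution. If the problem is posed on a fixed interval on which $f>0$ a.e., a solution is an endpoint. There $F$ does not depend on $\varepsilon$, so $A_1=0$ and $x^\varepsilon=x^{(0)}$.

**Remark 3** The same proof covers distribution functions with jumps, as admitted in [8]. Assume that $A_1$ is continuous at $x^{(0)}$, and let $x^\varepsilon$ be any point with $F(x^\varepsilon-;\varepsilon)\le t\le F(x^\varepsilon;\varepsilon)$. Then (11) and (12) are unchanged, and (12) gives $|x^\varepsilon-\bar x^\varepsilon|\le\delta\varepsilon$.

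We turn to pointsets. Fix $N$ and $t_1,\dots,t_N$, and assume that the hypotheses of Theorem 1 hold for each $t_i$. Denote the exact and the approximate solutions by $x_i^\varepsilon$ and $\bar x_i^\varepsilon$, and put

$$\omega_N=\frac1N\sum_{i=1}^N\delta_{t_i},\qquad \mu_N=\frac1N\sum_{i=1}^N\delta_{x_i^\varepsilon},\qquad \bar\mu_N=\frac1N\sum_{i=1}^N\delta_{\bar x_i^\varepsilon}. \tag{13}$$

The next two statements are Theorems 8 and 9 of [7]. The counting argument in the first is the usual proof that the discrepancy depends continuously on the points [5, Lemma 2.5].

**Theorem 2** *Under these assumptions, with $N$ and the $t_i$ fixed,*

$$D(f,\bar\mu_N)\le D(f,\mu_N)+h_\varepsilon,\qquad h_\varepsilon:=\max_i|F(\bar x_i^\varepsilon;\varepsilon)-t_i|=o(\varepsilon). \tag{14}$$

**Proof**
That $h_\varepsilon=o(\varepsilon)$ is the case $u=x^{(1)}$ of (11).

Let $x\in\mathbb R$ and $s=F(x;\varepsilon)$. By monotonicity, $t_i<s-h_\varepsilon$ implies $\bar x_i^\varepsilon\le x$, which in turn implies $t_i\le s+h_\varepsilon$. Counting the indices $i$ gives

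$$s-h_\varepsilon-D(\omega_N)\le\bar\mu_N((-\infty,x])\le s+h_\varepsilon+D(\omega_N). \tag{15}$$

Hence $D(f,\bar\mu_N)\le D(\omega_N)+h_\varepsilon$.

Finally, for $0<s<1$ let $x$ be the largest solution of $F(x;\varepsilon)=s$. Then $t_i\le s$ if and only if $x_i^\varepsilon\le x$. Since all $t_i$ lie in $(0,1)$, this shows $D(\omega_N)\le D(f,\mu_N)$. ■

**Theorem 3** *Under the same assumptions,*

$$\rho(f,\bar\mu_N)\le\rho(f,\mu_N)+k_\varepsilon,\qquad k_\varepsilon:=\max_i|x_i^\varepsilon-\bar x_i^\varepsilon|=o(\varepsilon). \tag{16}$$

**Proof**
Theorem 1 gives $k_\varepsilon=o(\varepsilon)$. Every $\Phi$ in Definition 3 satisfies $|\Phi(x_i^\varepsilon)-\Phi(\bar x_i^\varepsilon)|\le k_\varepsilon$. Thus $\rho(\mu_N,\bar\mu_N)\le k_\varepsilon$, and the triangle inequality finishes the proof. ■

## 4 A Numerical Example

The inequalities (12) can be checked for a given $\varepsilon$, and they then enclose the exact solution. We illustrate this with the density of Chapman–Enskog type considered in [7]:

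$$f(x;\varepsilon)=\frac{(1+\frac\varepsilon2x^3)^2}{1+\frac{15}{32}\varepsilon^2}\,a_0(x),\qquad a_0(x)=\frac{e^{-x^2}}{\sqrt\pi}. \tag{17}$$

With $A_0(x)=\frac12+\frac12\operatorname{erf}(x)$, integration by parts yields

$$F(x;\varepsilon)=A_0(x)-\varepsilon\,a_0(x)\,\frac{16(1+x^2)+\varepsilon(15x+10x^3+4x^5)}{32+15\varepsilon^2}. \tag{18}$$

A polynomial times $a_0$ is bounded, so (6) holds with $A_1(x)=-\frac12(1+x^2)a_0(x)$. Theorem 1 therefore applies for every $t\in(0,1)$ and gives

$$x^\varepsilon=x^{(0)}+\frac\varepsilon2\left(1+(x^{(0)})^2\right)+o(\varepsilon),\qquad x^{(0)}=\operatorname{erf}^{-1}(2t-1). \tag{19}$$

For the median, $t=\frac12$, we have $x^{(0)}=0$ and $x^{(1)}=\frac12$. Table I lists values of

$$G_\varepsilon(u)=\sqrt\pi\;\frac{F(\varepsilon u;\varepsilon)-\frac12}{\varepsilon}, \tag{20}$$

which tends to $u-\frac12$ by (11).

TAB. I. The sign test for the median.

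| $\varepsilon$ | $G_\varepsilon(0.49)$ | $G_\varepsilon(0.50)$ | $G_\varepsilon(0.51)$ |
|---|---|---|---|
| $0.5$ | $-0.016795$ | $-0.008312$ | $0.000154$ |
| $0.1$ | $-0.010342$ | $-0.000413$ | $0.009515$ |
| $0.01$ | $-0.010003$ | $-0.000004$ | $0.009995$ |
| limit | $-0.01$ | $0$ | $0.01$ |

For each of the three values of $\varepsilon$, the sign change places the median between $0.50\,\varepsilon$ and $0.51\,\varepsilon$. This agrees with the sign of the correction in (19) and in Theorem 6 of [7]. The opposite sign in formulas (92) and (130) of [7] is a misprint.
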